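# A DIRECT PROOF OF STRONG CONVERGENCE FOR AN AUGMENTED LAGRANGIAN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Gárciga Otero's inexact augmented Lagrangian method for the smooth convex problem $\min g(x)$ subject to $-G(x)\in K$. Here $x$ ranges over a reflexive Banach space, and $K$ is a closed convex cone in a uniformly convex and uniformly smooth one. His convergence theorem says that if KKT-pairs exist, the regularization parameters are bounded and the scaled errors tend to zero, then the iterates converge strongly to the Bregman projection of the initial pair onto the set of KKT-pairs. We give a short direct proof, for a primal regularizer which on bounded sets is uniformly totally convex and has a uniformly continuous derivative. The proof needs no theory of maximal monotone operators. It also uses neither the relative error criterion nor the level-boundedness hypothesis of the original statement.

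**Key words:** *augmented Lagrangian, cone constraints, Bregman distance, saddle point, strong convergence*

**Mathematics Subject Classification:** *90C25, 90C48, 65K05*

## 1 Introduction

The method of multipliers goes back to Hestenes [7] and Powell [10]. Following Rockafellar [13], its convergence for convex problems is usually derived from that of the proximal point method. Iusem and Gárciga Otero [8] took this approach to the problem

$$(P)\qquad \min\ g(x)\quad\text{s.t.}\quad -G(x)\in K, \tag{1}$$

where $g:X\to\mathbb R$, $G:X\to Y$, $X$ and $Y$ are real Banach spaces, and $K\subset Y$ is a nonempty closed convex cone. Fix $r,s>1$ with $1/r+1/s=1$, and put $h=\frac1r\|\cdot\|^r$ on $Y^*$. Their augmented Lagrangian is

$$\bar L(x,y,\rho)=g(x)+\frac{\rho}{s}\,d\big(M(x,y,\rho),-K\big)^s,\qquad M(x,y,\rho)=h'(y)+\rho^{-1}G(x), \tag{2}$$

and their convergence results are in the weak topology.

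Gárciga Otero [4, Theorem 1] obtained strong convergence by adding a Bregman projection onto two halfspaces. This device is due to Haugazeau [6], and was applied to inexact proximal steps by Solodov and Svaiter [14]. The proof in [4] identifies the algorithm with the hybrid proximal method of Gárciga Otero and Svaiter [5], applied to the saddle-point operator of (P). It takes the maximal monotonicity of that operator from [8] and then invokes [5, Theorem 4.3].

There are other general results on this type of projection. Reich and Sabach [11, 12] treat maximal monotone operators and allow computational errors in related schemes. The principle of Bauschke and Combettes [1], in the form given in [3, Proposition 2.5], reduces convergence to showing that all weak cluster points are solutions. For the present method, that verification is where the errors and the maximal monotonicity enter.

The purpose of this paper is to prove the theorem of [4] without these results. Three things make the argument short.

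* One inequality for the Lagrangian gap replaces the saddle-point operator and its maximality. It shows both that the halfspaces contain the KKT-pairs and that weak cluster points are KKT-pairs.
* The trial point is compared with the *next* iterate. The resulting estimate has only the distance between these two points on its right-hand side, multiplied by a vanishing factor. Hence no prior bound on the trial points and no relative error criterion are needed.
* A single weak cluster point forces the whole sequence to converge. Existence and uniqueness of the nearest KKT-pair follow from the argument, so no theory of Bregman projections is used.

The individual tools are not new. Lemma 1 is classical. Lemma 2 is a variant of the sequential consistency of totally convex functions [2]. Gap inequalities such as (11) are standard for saddle-point problems (see, e.g., [9]). The identities in Proposition 1 come from [4, 8], and Proposition 2 and the comparison of values in the last step are Haugazeau's argument, as developed in [1, 14]. All of these are proved below. Besides elementary convex analysis, we quote only textbook properties of powers of the norm.

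Section 2 contains the assumptions, the algorithm and two lemmas. Section 3 proves the theorem and records two consequences of the proof.

## 2 Preliminaries and Algorithm

Throughout, as in [4], $X$ is reflexive, $Y$ is uniformly convex and uniformly smooth, and the data satisfy:

(A1) $g$ is convex and $G$ is $K$-convex, i.e., $\alpha G(x)+(1-\alpha)G(x')-G(\alpha x+(1-\alpha)x')\in K$ for all $x,x'\in X$ and $\alpha\in[0,1]$.

(A2) $g$ and $G$ are Fréchet differentiable.

Let $K^*=\{y\in Y^*:\langle y,c\rangle\ge0\ \text{for all } c\in K\}$ and

$$L(x,y)=g(x)+\langle y,G(x)\rangle. \tag{3}$$

For $y\in K^*$, the function $L(\cdot,y)$ is convex and continuous. The dual problem (D) is to maximize $\Phi(y)=\inf_xL(x,y)$ over $K^*$. A pair $(x,y)$ is *optimal* if $x$ solves (P) and $y$ solves (D). It is a *KKT-pair* if

$$-G(x)\in K,\qquad y\in K^*,\qquad L'_x(x,y)=0,\qquad \langle y,G(x)\rangle=0.$$

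The set of KKT-pairs is denoted by $S$.

Let $f:X\to\mathbb R$ be strictly convex and Fréchet differentiable, with Bregman distance

$$D_f(u,w)=f(u)-f(w)-\langle f'(w),u-w\rangle. \tag{4}$$

We keep the labels of [4] for the conditions on $f$.

H1: The level sets of $D_f(u,\cdot)$ are bounded for each $u$.

H2: $\inf\{D_f(u,w):w\in C,\ \|u-w\|=t\}>0$ for each bounded set $C$ and each $t>0$.

H3: $f'$ is uniformly continuous on bounded sets.

Put $\psi=\frac1s\|\cdot\|^s$ on $Y$. We use the following standard consequences of the assumptions on $Y$ (see [15, Chapter 3]). The functions $h$ and $\psi$ are Fréchet differentiable, $h'$ is the inverse of the duality map $J_s=\psi'$, and $h$ satisfies H2 and H3. Also, each $m\in Y$ has a unique nearest point $P(m)$ in $-K$.

Give the reflexive space $Z=X\times Y^*$ the norm $\max\{\|x\|,\|y\|\}$, and let $F(x,y)=f(x)+h(y)$. Then $D_F$ is the sum of $D_f$ and $D_h$, and $F$ satisfies H3 whenever $f$ does.

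**Algorithm** ([4])

1. Start from any $z^0=(x^0,y^0)\in Z$ and a tolerance $\sigma\geq0$.

2. At $z^k=(x^k,y^k)$, take $\lambda_k>0$ and let $\hat L_k=\bar L(\cdot,y^k,\lambda_k)+\lambda_kD_f(\cdot,x^k)$. For a trial point $\tilde x^k\in X$, write
$$m^k=M(\tilde x^k,y^k,\lambda_k),\quad p^k=P(m^k),\quad \tilde y^k=J_s(m^k-p^k),\quad \tilde z^k=(\tilde x^k,\tilde y^k).$$
Select $\tilde x^k$ so that
$$\langle \hat L_k'(\tilde x^k),\tilde x^k-x^k\rangle\le\sigma\lambda_kD_F(\tilde z^k,z^k). \tag{5}$$

3. With
$$v^k=\big(\bar L'_x(\tilde x^k,y^k,\lambda_k),\ -G(\tilde x^k)+\lambda_kp^k\big), \tag{6}$$
$$H_k=\{z:\langle v^k,z-\tilde z^k\rangle\le0\},\qquad W_k=\{z:\langle F'(z^0)-F'(z^k),z-z^k\rangle\le0\}, \tag{7}$$
define
$$z^{k+1}=\arg\min_{z\in H_k\cap W_k}D_F(z,z^0). \tag{8}$$

The differentiability of $\bar L$ in $x$ is checked in Proposition 1. We write $e^k=\lambda_k^{-1}\hat L_k'(\tilde x^k)$ for the scaled error, and $\phi=D_F(\cdot,z^0)$.

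**Lemma 1 (Saddle points).** *A pair $(\bar x,\bar y)\in X\times K^*$ belongs to $S$ if and only if*

$$L(\bar x,y)\le L(x,\bar y)\qquad\text{for all }(x,y)\in X\times K^*. \tag{9}$$

*Every such pair is optimal.*

*Proof.* Condition (9) says that $\bar x$ minimizes $L(\cdot,\bar y)$ and that $\bar y$ maximizes $\langle\cdot,G(\bar x)\rangle$ over $K^*$. By convexity, the first statement means $L'_x(\bar x,\bar y)=0$. Since $K^*$ is a cone, the second means that $\langle\bar y,G(\bar x)\rangle=0$ and $\langle y,G(\bar x)\rangle\le0$ for all $y\in K^*$. By separation, the latter condition is equivalent to $-G(\bar x)\in K$. Finally, for feasible $x$ and $y$,

$$\Phi(y)\le L(\bar x,y)\le g(\bar x)=\Phi(\bar y)\le L(x,\bar y)\le g(x).\qquad\square$$

**Lemma 2 (Linear growth).** *Let $f$ satisfy H2 and let $\{w^k\}\subset Z$ be bounded.*

i) *For each $t>0$ there is $c>0$, independent of $k$, such that $D_F(u,w^k)\ge c\|u-w^k\|$ whenever $\|u-w^k\|\ge t$.*

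ii) *If $\{u^k\}\subset Z$ satisfies $D_F(u^k,w^k)\le\varepsilon_k(1+\|u^k-w^k\|)$ with $\varepsilon_k\to0$, then $u^k-w^k\to0$.*

*Proof.* If $\|u-w^k\|=t$, one of the two components of $u-w^k$ has norm $t$. So H2 for $f$ and $h$ gives $c>0$ such that $D_F(\cdot,w^k)\ge ct$ on all these spheres. As $D_F(\cdot,w^k)$ is convex and vanishes at $w^k$, (i) follows. In (ii), $\|u^k-w^k\|\ge t$ forces $\varepsilon_k\ge ct/(1+t)$, which happens for only finitely many $k$. $\square$

## 3 Convergence Analysis

The next proposition holds for an arbitrary trial point, and contains all that we need to know about the augmented Lagrangian.

**Proposition 1 (Gap inequality).** *For each $k$ we have $\tilde y^k\in K^*$,*

$$\lambda_k^{-1}v^k=F'(z^k)-F'(\tilde z^k)+(e^k,0), \tag{10}$$

*and*

$$L(\tilde x^k,y)-L(x,\tilde y^k)\le\langle v^k,\tilde z^k-z\rangle\qquad\text{for all } z=(x,y)\in X\times K^*. \tag{11}$$

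*Proof.* Omit the index on $m,p,\tilde x,\tilde y,\lambda$. Since $p$ minimizes $\psi(m-\cdot)$ over $-K$,

$$\langle\tilde y,c-p\rangle\le0\qquad\text{for all }c\in-K. \tag{12}$$

Taking $c=0$ and $c=2p$ gives $\langle\tilde y,p\rangle=0$, and then (12) gives $\tilde y\in K^*$.

Let $\theta=\frac1sd(\cdot,-K)^s$. The gradient inequality for $\psi$ at $m-p$, together with (12), gives the first inequality in

$$\theta(m)+\langle\tilde y,u\rangle\le\psi\big(m+u-P(m+u)\big)=\theta(m+u)\le\psi(m+u-p)=\theta(m)+\langle\tilde y,u\rangle+o(\|u\|). \tag{13}$$

Thus $\theta'(m)=\tilde y$, and the chain rule yields $\bar L'_x(\tilde x,y^k,\lambda)=L'_x(\tilde x,\tilde y)$.

The first component of (10) is the definition of $e^k$. The second is the identity $h'(\tilde y)=m-p=h'(y^k)+\lambda^{-1}G(\tilde x)-p$.

For (11), add the inequalities

$$\langle L'_x(\tilde x,\tilde y),\tilde x-x\rangle\ge L(\tilde x,\tilde y)-L(x,\tilde y),$$
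$$\langle\tilde y-y,-G(\tilde x)+\lambda p\rangle\ge L(\tilde x,y)-L(\tilde x,\tilde y).$$

The first holds because $L(\cdot,\tilde y)$ is convex, and the second because $\langle y,p\rangle\le0=\langle\tilde y,p\rangle$. $\square$

**Proposition 2 (Outer approximation).** *For each $k$ we have $S\subset H_k\cap W_k$ and*

$$0\le D_F(z,z^k)\le\phi(z)-\phi(z^k)\qquad\text{for all }z\in S\cup\{z^{k+1}\}. \tag{14}$$

*Proof.* By Lemma 1, the left side of (11) is nonnegative for $z\in S$, so $S\subset H_k$. Observe that $W_k=\{z:\langle\phi'(z^k),z-z^k\rangle\ge0\}$. The first-order condition for (8) therefore reads $H_k\cap W_k\subset W_{k+1}$. Since $W_0=Z$, induction gives $S\subset W_k$. Finally, $D_F=D_\phi$, because $F-\phi$ is affine. Hence (14) holds at every point of $W_k$. $\square$

The following statement contains [4, Theorem 1], which assumes in addition H1 and (5).

**Theorem 1 (Strong convergence).** *Let $f$ satisfy H2 and H3, let $\lambda_k\le\bar\lambda$, and suppose that $S\ne\emptyset$. Let $\{z^k\}$ be generated by the Algorithm, with or without the requirement (5). If $\lambda_k^{-1}\hat L_k'(\tilde x^k)\to0$ strongly, then $\{z^k\}$ converges strongly to an optimal pair $\bar z$, which is the unique minimizer of $D_F(\cdot,z^0)$ over $S$.*

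*Proof.* By (14), $\{\phi(z^k)\}$ is nondecreasing, with limit $\ell\le\inf_S\phi<\infty$.

*Step 1: the iterates.* Since $D_F(z^k,z^0)\le\ell$, Lemma 2(i), applied to the constant sequence $z^0$, shows that $\{z^k\}$ is bounded. By (14), $D_F(z^{k+1},z^k)\to0$. So $z^{k+1}-z^k\to0$ by Lemma 2(ii), and H3 gives

$$\varepsilon_k:=\|F'(z^k)-F'(z^{k+1})+(e^k,0)\|\to0.$$

*Step 2: the trial points.* We have

$$\begin{aligned}
D_F(\tilde z^k,z^{k+1})&\le\langle F'(\tilde z^k)-F'(z^{k+1}),\ \tilde z^k-z^{k+1}\rangle\\
&\le\langle F'(z^k)+(e^k,0)-F'(z^{k+1}),\ \tilde z^k-z^{k+1}\rangle\ \le\ \varepsilon_k\|\tilde z^k-z^{k+1}\|.
\end{aligned}$$

The first inequality is $D_F(z^{k+1},\tilde z^k)\ge0$. The second is $z^{k+1}\in H_k$, written by means of (10). Lemma 2(ii) gives $\tilde z^k-z^{k+1}\to0$. Hence $\{\tilde z^k\}$ is bounded and $\tilde z^k-z^k\to0$. Now (10), H3 and $\lambda_k\le\bar\lambda$ give $v^k\to0$.

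*Step 3: a KKT-pair.* By reflexivity, a subsequence of $\{z^k\}$ converges weakly to some $\bar z=(\bar x,\bar y)$, and so does the corresponding subsequence of $\{\tilde z^k\}$. Since $K^*$ is weakly closed, $\bar y\in K^*$. Fix $(x,y)\in X\times K^*$. The left side of (11) is a continuous convex function of $\tilde z^k$, hence weakly lower semicontinuous, and the right side tends to $0$. In the limit we obtain (9). Thus $\bar z\in S$, and $\bar z$ is optimal.

*Step 4: the limit.* Weak lower semicontinuity of $\phi$ gives $\phi(\bar z)\le\ell\le\inf_S\phi$. So $\bar z$ minimizes $\phi$ over $S$, and the minimum is $\ell$. For any minimizer $z$, (14) gives

$$D_F(z,z^k)\le\ell-\phi(z^k)\to0,$$

so $z^k\to z$ by Lemma 2(ii). Hence $\bar z$ is the only minimizer, and $z^k\to\bar z$. $\square$

The two remaining results are by-products of this proof. The first corresponds to [4, Theorem 2].

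**Theorem 2 (Case of no KKT-pairs).** *Let $f$ satisfy H2 and H3, let $\lambda_k\le\bar\lambda$, and suppose that $S=\emptyset$. If the Algorithm, with or without (5), generates an infinite sequence and $e^k\to0$ strongly, then $D_F(z^k,z^0)\to\infty$ and $\|z^k\|\to\infty$.*

*Proof.* The sequence $\{\phi(z^k)\}$ is nondecreasing by (14). If its limit were finite, Steps 1–3 would produce a point of $S$. So $\phi(z^k)\to\infty$. By H3, $F'$ is bounded on balls, and hence so is $\phi$. Therefore $\|z^k\|\to\infty$. $\square$

The second shows that the sequences in Theorem 1 exist, and that a plain tolerance on the gradient is enough.

**Corollary 1 (Absolute error criterion).** *Let $f$ satisfy H2 and H3, let $\lambda_k\le\bar\lambda$, and suppose that $S\ne\emptyset$. At each iteration, $\hat L_k$ has a minimizer, which satisfies (5) with $e^k=0$, and (8) has a unique solution for any trial point. If (5) is replaced by $\|\hat L'_k(\tilde x^k)\|\le\lambda_k\delta_k$, where $0\le\delta_k\to0$, then the conclusion of Theorem 1 holds.*

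*Proof.* Suppose that $z^0,\dots,z^k$ have been constructed. By the first inequality in (13), at each point the function $\bar L(\cdot,y^k,\lambda_k)$ is touched from below by a convex function of the form $L(\cdot,\tilde y)+\text{const}$. Hence it is convex.

Take $(\bar x,\bar y)\in S$. Young's inequality and $\langle\bar y,P(m)\rangle\le0$ give $\theta(m)\ge\langle\bar y,m\rangle-h(\bar y)$ for all $m\in Y$. Therefore

$$\bar L(x,y^k,\lambda_k)\ge L(x,\bar y)+\text{const}\ge L(\bar x,\bar y)+\text{const}.$$

By Lemma 2(i), $D_f(\cdot,x^k)$ and $\phi$ are coercive. Thus $\hat L_k$ is continuous, convex and coercive, and attains its minimum. Likewise, the strictly convex function $\phi$ has a unique minimizer on the closed convex set $H_k\cap W_k$, which contains $S$ by the induction in Proposition 2. The last assertion follows from Theorem 1, since $\|e^k\|\le\delta_k$. $\square$
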